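\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert_1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Approximate sparsity of Sinkhorn iterates\\ from a single vertex decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Newton methods for entropic optimal transport depend on Sinkhorn iterates being nearly sparse. The main theorem of \citet{tang} establishes this: after $t$ iterations at regularization $\eta$, the iterate lies within $6n^2e^{-\eta\Delta}+\sqrt{q/t}$ of the optimal face of the transport polytope. Their proof joins an exponential convergence theorem for entropy-penalized linear programs to a rate of convergence of the iterates to the entropic optimizer. We give a proof of about one page that needs neither result and never uses the optimizer. The iterate itself is written as a mixture of optimal, suboptimal and infeasible vertices. Jensen's inequality bounds the suboptimal weight, and the marginal error bounds the infeasible weight. The resulting estimate holds for all $\eta>0$ and $t\ge1$, has $2n$ in place of $6n^2$, and gives an explicit $q$ that grows linearly in $\eta$. This growth is optimal.
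\end{abstract}

\section{Introduction}

Let $n\ge2$, let $C\in\mathbb{R}^{n\times n}$ be a cost matrix, and let $r,c\in\mathbb{R}^n$ be positive probability vectors. Optimal transport minimizes $C\cdot P$ over the polytope $\cP:=\{P\ge0: P\1=r,\ P^\top\1=c\}$. Its entropic version, with parameter $\eta>0$, is
\begin{equation}\label{eqn: EOT}
\min_{P\in\cP}\ C\cdot P+\frac1\eta\,P\cdot\log P .
\end{equation}
The Sinkhorn algorithm approximates the minimizer $P^\star_\eta$ by rescaling rows and columns in turn \citep{sinkhorn,cuturi}. \citet{tang} accelerate it by switching to Newton steps with a sparsified Hessian. Their Theorem~1 justifies the sparsification by showing that the $t$-th iterate $P_{t,\eta}$ is close to the set $\cF$ of unregularized optimal plans.

Their proof travels from $P_{t,\eta}$ to $P^\star_\eta$ by a theorem of \citet{ghosal}, and from $P^\star_\eta$ to $\cF$ by a theorem of \citet{weed}. Almost all of the work lies in those two results. Since $P^\star_\eta$ does not appear in the conclusion, one may ask:
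\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering Can a Sinkhorn iterate be compared with the optimal face directly, without proving that the iterates converge?}}
\end{center}

\paragraph{A direct proof via infeasible vertices}
We show that it can. The obstacle is that $P_{t,\eta}$ has the wrong row sums, so it is not a mixture of vertices of $\cP$. We therefore relax each row constraint to the inequality that the iterate satisfies. The larger polytope has $\cP$ as a face, and the $l_1$ marginal error is \emph{affine} on it. Hence a small marginal error forces a small weight on the new vertices. The conclusion is phrased with the following notion from \citet{tang}.

\begin{defn}\label{defn: sparsity}
(Approximate sparsity) Write $\tau(M)$ for the fraction of entries of $M$ that are nonzero. Call $M$ $(\lambda,\epsilon)$-sparse if $\norm{M-\tilde M}\le\epsilon$ for some $\tilde M$ with $\tau(\tilde M)\le\lambda$.
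\end{defn}

\begin{thm*}
(Informal version of Theorem~\ref{thm: main}) Suppose that the optimal plan is unique. After any number $t\ge1$ of Sinkhorn iterations, the normalized Hessian is $\bigl(\frac{3}{2n},\,4ne^{-\eta\Delta}+2\sqrt{q/t}\bigr)$-sparse. Here $\Delta>0$ is independent of $\eta$, and $q=O(1+\eta)$.
\end{thm*}

\paragraph{Contributions}
First, we prove every assertion of Theorem~1 of \citet{tang}, with the improvements listed in the abstract. The distance estimate uses three outside facts: a polytope is the convex hull of its vertices, Jensen's inequality, and Pinsker's inequality. Second, two complements describe the constant $q$. It can be bounded independently of the marginals (Theorem~\ref{thm: uniform}), and its linear growth in $\eta$ cannot be improved (Appendix~\ref{sec: examples}). The main proof uses neither complement.

\paragraph{Notation}
We write $A\cdot B=\sum_{ij}A_{ij}B_{ij}$ and $\norm{A}=\sum_{ij}|A_{ij}|$, and likewise for vectors. Logarithms, exponentials and inequalities act entry by entry, and $\1$ is the vector of ones. A minimum over the empty set is $+\infty$.

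\section{Related literature}

\paragraph{Entropic penalties in linear programming}
\citet{cominetti} proved asymptotically that $P^\star_\eta$ approaches $\cF$ exponentially fast. \citet{weed} made the bound explicit by splitting $P^\star_\eta$ into optimal and suboptimal vertices, and we borrow that splitting. Weed then compares objective values, which takes a preliminary slow rate and three lemmas on entropy. We use instead the linear identity \eqref{eqn: invariance}, which also holds for infeasible iterates. The identity is classical. For permutation matrices it underlies the qualitative argument of \citet[Section~3.3]{sharify}.

\paragraph{Convergence of the Sinkhorn iterates}
The rate of \citet{ghosal} rests on uniform bounds for the dual potentials, a weighted Pinsker inequality, monotonicity of marginal entropies, and a nonlinear difference inequality. For matrices one can substitute the shorter analysis of \citet{dvurechensky}. It starts from the same one-step ascent estimate as we do, but also needs a dual optimizer, a bound on the potentials, and a quadratic recursion. One can also substitute contraction in Hilbert's metric \citep{franklin}, at the price of a constant exponential in $\eta$. Each of these routes ends at $P^\star_\eta$ and must still be followed by Weed's argument. The Ghosal--Nutz constant is quadratic in $\eta$ for bounded costs, but unlike ours it has no explicit dependence on the dimension.

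\paragraph{Convergence of the marginals}
We need only the easier fact that the marginal error is $O(t^{-1/2})$. This is known: the telescoping argument is due to \citet{altschuler} and the last-iterate rate to \citet{leger}; see \citet[Remark~1.8]{wang} for a concise account. We include a full proof, using the monotonicity of the $l_1$ error, which is also known \citep{pukelsheim}.

\paragraph{Polyhedral error bounds}
Controlling infeasibility by a residual goes back to \citet{hoffman}. In matrix scaling, \citet{linial} split a nearly doubly stochastic matrix into a multiple of a doubly stochastic matrix and a small remainder. Our treatment of the infeasible weight is in the same spirit. To our knowledge, the three-way decomposition of the iterate and the resulting bound \eqref{eqn: error bound} are new.

\section{Gibbs form of the Sinkhorn algorithm}

For $x,y\in\mathbb{R}^n$, define the \emph{Gibbs matrix} and the Lyapunov potential by
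\[
P=P(x,y):=\exp\bigl(\eta(-C+x\1^\top+\1y^\top)-1\bigr),\qquad
f(x,y):=-\frac1\eta\sum_{ij}P_{ij}+r\cdot x+c\cdot y .
\]
Differentiating twice gives the \emph{normalized Hessian}
\begin{equation}\label{eqn: Hessian}
-\frac1\eta\nabla^2f=\begin{bmatrix}\diag(P\1)&P\\ P^\top&\diag(P^\top\1)\end{bmatrix}.
\end{equation}
The algorithm starts from an arbitrary pair $(x_{\mathrm{init}},y_{\mathrm{init}})$. One iteration rescales the rows of $P$ to have sums $r$, then the columns to have sums $c$. These operations only change $x$ and $y$, so every iterate is a Gibbs matrix.

If $A,B\in\cP$, then $A-B$ has zero row and column sums. Every Gibbs matrix $P$, feasible or not, therefore satisfies
\begin{equation}\label{eqn: invariance}
(A-B)\cdot\log P=\eta\,C\cdot(B-A).
\end{equation}

\section{Sparsity analysis}

The analysis uses three quantities attached to the algorithm:
\begin{itemize}
\item $P_{t,\eta}$: the Gibbs matrix after $t\ge1$ iterations. Its column sums are $c$.
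\item $\delta(M):=\norm{M\1-r}$: the marginal error of a matrix $M$ with column sums $c$.
\item $R$: the largest entry of $C-\1y_{\mathrm{init}}^\top$ minus the smallest.
\end{itemize}

\paragraph{The Sinkhorn stage}
Next to the usual optimality gap we place a feasibility gap.

\begin{defn}\label{defn: gaps}
Let $\cV$ be the vertex set of $\cP$, let $\cO\subset\cV$ consist of the vertices of least cost, and let $\cF=\mathrm{Conv}(\cO)$. Put
\[
\Delta:=\min_{V\in\cV\setminus\cO}C\cdot V-\min_{V\in\cV}C\cdot V,\qquad
\lambda^\star:=\max_{M\in\cF}\tau(M),\qquad
\dist(\cF,P):=\min_{M\in\cF}\norm{P-M}.
\]
For $s\in\{-1,1\}^n$, define the polytope
\[
\cP_s:=\{M\ge0:\ M^\top\1=c,\ \ s_i(M\1-r)_i\ge0\text{ for all }i\}\supset\cP .
\]
The feasibility gap $\Gamma$ is the least nonzero value of $\delta$ at a vertex of one of these polytopes.
\end{defn}

There are finitely many such vertices, so $\Gamma>0$. It depends only on $r$ and $c$.

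\begin{thm}\label{thm: main}
For every $\eta>0$ and $t\ge1$,
\begin{equation}\label{eqn: main}
\dist(\cF,P_{t,\eta})\le\epsilon_{t,\eta}:=2ne^{-\eta\Delta}+\sqrt{\frac qt},
\qquad\text{where } q:=\frac{4(\eta R+2\log n)}{\Gamma^2}.
\end{equation}
Consequently $P_{t,\eta}$ is $(\lambda^\star,\epsilon_{t,\eta})$-sparse, and the normalized Hessian after $t$ iterations is $(\frac{\lambda^\star}2+\frac1{2n},\,2\epsilon_{t,\eta})$-sparse.

For all $C$ outside a Lebesgue null set, the optimal plan is unique. When it is unique, $\lambda^\star\le2/n$, and if moreover $r=c=\frac1n\1$, then $\lambda^\star=1/n$.
\end{thm}

\begin{proof}
\emph{Step 1: the decomposition.} We show that every Gibbs matrix $P$ with column sums $c$ satisfies
\begin{equation}\label{eqn: error bound}
\dist(\cF,P)\le2ne^{-\eta\Delta}+\frac{2\delta(P)}{\Gamma}.
\end{equation}
Choose $s$ with $P\in\cP_s$. On $\cP_s$ the function $\delta(M)=s\cdot(M\1-r)$ is affine. A vertex of $\cP_s$ either has $\delta\ge\Gamma$, or lies in the subset $\cP$ and is then a vertex of $\cP$. Expand $P$ in the vertices of $\cP_s$ and collect the optimal, suboptimal and infeasible ones. This gives a convex combination
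\[
P=\alpha A+\beta B+\gamma G,\qquad A\in\cF,\quad B\in\mathrm{Conv}(\cV\setminus\cO),\quad G\in\cP_s,\quad \delta(G)\ge\Gamma .
\]
(If $\alpha=0$, take any $A\in\cF$. Omit $B$ or $G$ if its weight is zero.) All these matrices have $l_1$ norm one, so $\norm{P-A}\le2\beta+2\gamma$.

Since $\delta$ is affine and vanishes on $\cP$, we have $\delta(P)\ge\gamma\Gamma$. If $\beta>0$, then \eqref{eqn: invariance} and the bounds $\beta B_{ij}\le P_{ij}\le c_j$ give
\[
\eta\Delta\le A\cdot\log P-B\cdot\log P
\le\sum_jc_j\log c_j-\sum_{B_{ij}>0}B_{ij}\log(\beta B_{ij})
=\sum_{B_{ij}>0}B_{ij}\log\frac{c_j}{\beta B_{ij}}
\le\log\frac n\beta ,
\]
where the last step is Jensen's inequality with weights $B_{ij}$. Thus $\beta\le ne^{-\eta\Delta}$, and \eqref{eqn: error bound} follows.

\medskip
\emph{Step 2: the marginal error.} Let $S_k$, $k\ge1$, be the matrix after $k$ single rescalings, so that $P_{t,\eta}=S_{2t}$. Each $S_k$ has total mass one. Fix any $Q\in\cP$ and put
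\[
d_k:=\norm{S_{k+1}-S_k},\qquad \Phi_k:=-Q\cdot\log S_k\ge0 .
\]
Suppose that the step from $S_k$ to $S_{k+1}$ rescales rows; columns are treated identically. It multiplies row $i$ by $r_i/m_i$, where $m=S_k\1$. Hence
\[
d_k=\norm{r-m},\qquad \Phi_k-\Phi_{k+1}=\sum_ir_i\log\frac{r_i}{m_i}\ge\frac12\norm{r-m}^2=\frac12d_k^2 ,
\]
by Pinsker's inequality for the probability vectors $r$ and $m$. If $k\ge2$, then $S_{k-1}$ has row sums $r$, so $d_k=\norm{(S_{k-1}-S_k)\1}\le d_{k-1}$. Summing over $k=1,\dots,2t$ gives $t\,d_{2t}^2\le\Phi_1$.

Two entries in the same row of $S_1$ have ratio at most $e^{\eta R}$, so $(S_1)_{ij}\ge r_ie^{-\eta R}/n$. Hence $\Phi_1\le\eta R+\log n-\sum_ir_i\log r_i\le\eta R+2\log n$. As $d_{2t}=\delta(P_{t,\eta})$, we obtain
\begin{equation}\label{eqn: marginal}
\delta(P_{t,\eta})\le\sqrt{\frac{\eta R+2\log n}{t}} .
\end{equation}
Substituting \eqref{eqn: marginal} into \eqref{eqn: error bound} proves \eqref{eqn: main}.

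\medskip
\emph{Step 3: counting entries.} This routine part follows \citet{tang}. A point $M\in\cF$ nearest to $P_{t,\eta}$ shows that $P_{t,\eta}$ is $(\lambda^\star,\epsilon_{t,\eta})$-sparse. Replacing the off-diagonal blocks of \eqref{eqn: Hessian} by $M$ and $M^\top$ costs at most $2\epsilon_{t,\eta}$ and leaves at most $2\lambda^\star n^2+2n$ nonzero entries out of $4n^2$.

If the optimal plan is not unique, then $C\cdot(V-V')=0$ for two distinct $V,V'\in\cV$. This confines $C$ to finitely many hyperplanes. A unique optimal plan is a vertex. The equations defining $\cP$ have rank $2n-1$, so a vertex has at most $2n-1$ nonzero entries and $\lambda^\star\le2/n$. For $r=c=\frac1n\1$, the Birkhoff--von Neumann theorem says that the vertices are the permutation matrices divided by $n$, so $\lambda^\star=1/n$.
\end{proof}

\citet{tang} state the theorem with $6n^2$ in place of $2n$, for $\eta>(1+2\log n)/\Delta$ and $t>t_1$, with $q$ and $t_1$ unspecified. Theorem~\ref{thm: main} implies their statement with $t_1=0$. Two conventions are implicit in their proof and explicit here: the constants may depend on $\eta$, and the Hessian is measured after removing its scalar factor $\eta$. Appendix~\ref{sec: examples} shows that the statement is false without either convention.

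\paragraph{A constant independent of the marginals}
The gap $\Gamma$ can be small for some marginals. This does not affect the existence of $q$, and a short extra argument removes $\Gamma$ altogether. The proof is in Appendix~\ref{sec: uniform}.

\begin{thm}\label{thm: uniform}
Every Gibbs matrix $P$ with column sums $c$ satisfies
\[
\dist(\cF,P)\le2ne^{-\eta\Delta}+(n-1)\,\delta(P).
\]
In particular, Theorem~\ref{thm: main} also holds with $q=(n-1)^2(\eta R+2\log n)$.
\end{thm}

\section{Conclusion}

Approximate sparsity does not require a convergence theorem for the Sinkhorn iterates. One vertex decomposition shows that, for large $\eta$, any Gibbs matrix with correct column sums and nearly correct row sums is near the optimal face. The algorithm enters only through its marginal error. The bound \eqref{eqn: error bound} therefore applies unchanged, after one column rescaling, to the Newton stage of \citet{tang} and to any other method that updates the dual variables.

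\appendix

\section{Necessity of the two conventions}\label{sec: examples}

Both examples have $n=2$, $C=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $x_{\mathrm{init}}=y_{\mathrm{init}}=0$. They concern the original bound $6n^2e^{-\eta\Delta}+\sqrt{q/t}$ for $t>t_1$.

\paragraph{The constants must grow linearly in $\eta$}
Take $r=(\frac23,\frac13)$ and $c=(\frac13,\frac23)$. Every $M\in\cP$ has $M_{12}\ge\frac13$. Let $o_k$ be the larger off-diagonal entry of $S_k$, so that $o_1\le e^{-\eta}$.

Suppose that $o_k\le\frac16$. Either the rows or the columns of $S_k$ have their target sums, which are at least $\frac13$, so both diagonal entries are at least $\frac16$. All row and column sums are then at least $\frac16$, and the next rescaling multiplies each entry by at most $4$. Hence $o_{k+1}\le4o_k$.

For large $\eta$, put $t=\lfloor(\eta-\log6)/\log16\rfloor$. By induction $o_{2t}\le16^te^{-\eta}\le\frac16$, so $\dist(\cF,P_{t,\eta})\ge\frac16$. Also $6n^2e^{-\eta\Delta}\le\frac1{12}$ for large $\eta$. The bound therefore forces $t_1\ge t$ or $q\ge t/144$, that is, $\max(q,t_1)=\Omega(\eta)$.

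\paragraph{The Hessian must be normalized}
Take $r=c=(\frac12,\frac12)$, so that $\Delta=1$ and $\lambda^\star=\frac12$. For every $t\ge1$,
\[
P_{t,\eta}=\frac1{2(1+e^\eta)}\begin{bmatrix}e^\eta&1\\1&e^\eta\end{bmatrix}.
\]
Thus $\nabla^2f$ has twelve nonzero entries, each of modulus at least $\eta/(2(1+e^\eta))$. Sparsity $\frac{\lambda^\star}2+\frac1{2n}=\frac12$ allows only eight, so the approximation error is at least $2\eta/(1+e^\eta)$. For $\eta\ge25$ this exceeds $48e^{-\eta}$, which is the limit of $2(6n^2e^{-\eta\Delta}+\sqrt{q/t})$ as $t\to\infty$.

\section{Proof of Theorem~\ref{thm: uniform}}\label{sec: uniform}

Here, and only here, we use the theorem of \citet{sinkhorn}: a positive matrix can be given any positive row and column sums of equal total by multiplying its rows and columns by positive numbers. Hence $\cP$ contains a Gibbs matrix, which is the minimizer $P^\star_\eta$ of \eqref{eqn: EOT}. A standard device pairs $P-P^\star_\eta$ with the difference of the dual potentials \citep[Lemma~3.2]{ghosal}. We pair it with the ranks of that difference instead.

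\begin{proof}
Since $\delta(P^\star_\eta)=0$, the bound \eqref{eqn: error bound} gives $\dist(\cF,P^\star_\eta)\le2ne^{-\eta\Delta}$. It remains to show that $D:=P-P^\star_\eta$ satisfies $\norm{D}\le(n-1)\delta(P)$.

Both matrices are Gibbs, so $D_{ij}=(a_ib_j-1)(P^\star_\eta)_{ij}$ for some positive vectors $a,b$. Relabel the rows so that $a_1\le\dots\le a_n$, and put $h_j:=\frac12+\#\{i:a_ib_j<1\}$. Then $D_{ij}<0$ for $i<h_j$ and $D_{ij}\ge0$ for $i>h_j$, so $|D_{ij}|\le2(i-h_j)D_{ij}$. Each column of $D$ sums to zero, so in the sum over $i$ we may replace $h_j$ by $\frac{n+1}2$. This yields
\[
\norm{D}\le\sum_{ij}2(i-h_j)D_{ij}=\sum_i(2i-n-1)(P\1-r)_i\le(n-1)\,\delta(P).
\]
The stated value of $q$ now follows from \eqref{eqn: marginal}.
\end{proof}

\end{document}
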